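# A Well-Conditioned Basis of Sparse Eigenvectors for the Discrete Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for every $N$, the $N$-dimensional discrete Fourier transform has a basis of eigenvectors whose condition number is bounded by an absolute constant and whose sparsity is within a factor of 128 of the optimum. When $N$ is not divisible by four, the factor is 8. When $N\equiv2\bmod 4$, the basis is orthonormal.

## 1. Introduction

Write $e(t)=e^{2\pi it}$. The discrete Fourier transform (DFT) is the unitary matrix $D$ with entries $e(-jk/N)/\sqrt N$. Since $D^4=I$, it has at most four eigenspaces, and there is a great deal of freedom in choosing an eigenbasis. McClellan and Parks [10] found the multiplicities. We need only one case: if $4\mid N$, then $1,-i,-1,i$ occur $N/4+1$, $N/4$, $N/4$, $N/4-1$ times.

Bradley [1] used this freedom to make the eigenvectors sparse. Let $\eta_1\le\sqrt N\le\eta_2$ be the divisors of $N$ nearest to $\sqrt N$. He showed that every eigenvector has at least $(\eta_1+\eta_2)/2$ non-zero coordinates, and that there is an eigenbasis whose vectors have at most $2(\eta_1+\eta_2)$. To get it, he projects modulated delta trains onto the eigenspaces and selects a linearly independent subset. The result is orthogonal when $N$ is a perfect square or $N=2,3,8$. In general, nothing in the selection keeps the vectors from being nearly dependent.

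Can a sparse eigenbasis be kept uniformly far from dependence? The question matters as soon as we use the basis, because the fast algorithm in [1] computes inner products with the basis vectors, and we still have to turn those into coordinates.

Other known bases do not settle this. Fendler and Kaiblinger [3] give eigenvectors of small support for prime $N$. The orthonormal basis of Kuznetsov and Kwaśnicki [9] is supported on short intervals, but their lengths are proportional to $N$. General selection theorems also fall short. A subset of Bradley's vectors of maximal volume has condition number $O(N)$ [5]. Restricted invertibility [13] gives a well-conditioned subset of nearly full size, but not a basis.

In this paper we show that the answer is yes for every $N$. Each of our basis vectors is the projection of a combination of at most 32 trains, and two trains suffice unless $4\mid N$. For odd $N$, the condition number is at most $1/\sin(\pi/16)+o(1)=5.12\ldots+o(1)$ as $N/\gcd(\eta_1,\eta_2)^2\to\infty$.

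The idea is to keep half of the trains, and to taper the boundary of that half over a window of width about $\sqrt N$. Tapers of this shape come from Rieffel's projections [11] and from the local trigonometric bases of Coifman and Meyer [2]. Our taper is a hyperbolic tangent, which lets us exploit a commutator calculation of Kato [7].

## 2. Projecting Half of a Space

Let $D$ be any unitary operator with $D^4=I$ on a finite-dimensional space with a distinguished orthonormal basis. Let $\mathcal E_k$ be the eigenspace for $i^{-k}$ and let $d_k$ be its dimension, with $k$ read modulo 4. The orthogonal projection onto $\mathcal E_k$ is
$$F_k=\tfrac14\sum_{j=0}^3i^{jk}D^j.$$
Inner products are linear in the first argument.

A *$K$-seed* is a linear combination of at most $K$ distinguished basis vectors. We call the space *$(K,c)$-good* if it has a basis of vectors $F_kx$, each $x$ being a $K$-seed, whose matrix has all its singular values in $[c,1]$. Such a basis has condition number at most $1/c$, and is orthonormal if $c=1$.

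Goodness is preserved by orthogonal direct sums, and by multiplying $D$ by a power of $i$. Every space is $(1,c)$-good for some $c>0$, since the columns of the $F_k$ span it. Our task is to keep $c$ away from zero.

**Lemma 1.** *Suppose that $D^2$ permutes the distinguished basis up to scalars. Let $R$ be spanned by 2-seeds with disjoint supports, which $D^2$ also permutes up to scalars, and let $P$ be the orthogonal projection onto $R$. If*
$$\dim R\ge\min(d_0,d_2)+\min(d_1,d_3)\qquad\text{and}\qquad\rho=\|PDP\|<1,$$
*then the space is $(2,c)$-good with $c=\sqrt{(1-\rho)/2}$. If $DR=R^\perp$, the space is $(2,1)$-good, and it is $(1,1)$-good if the seeds are 1-seeds.*

*Proof.* Let $R_k$ and $R'_k$ be the intersections of $R$ and $R^\perp$ with $\mathcal E_k\oplus\mathcal E_{k+2}$. Since $P$ commutes with $D^2$, we have $R=R_0\oplus R_1$ and $R_k\oplus R_k'=\mathcal E_k\oplus\mathcal E_{k+2}$. For $x\in R_k$,
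$$\|F_kx\|^2=\tfrac12\left(\|x\|^2+\operatorname{Re}\langle i^kDx,x\rangle\right)\ge c^2\|x\|^2.$$
The same holds for $F_{k+2}$. Thus $\dim R_k\le\min(d_k,d_{k+2})$, and our hypothesis forces equality.

Take $k$ with $d_k\le d_{k+2}$. Then $F_k:R_k\to\mathcal E_k$ is a bijection with singular values in $[c,1]$. Its adjoint is the restriction of $P$, so $\|(I-P)F_k\|^2\le1-c^2$. Hence for $x\in R_k'$,
$$\|F_{k+2}x\|^2=\|x\|^2-\|F_kx\|^2\ge c^2\|x\|^2.$$
By dimension, $F_{k+2}:R'_k\to\mathcal E_{k+2}$ is also a bijection with singular values in $[c,1]$.

Now choose one seed $x$ from each orbit of $D^2$. The non-zero vectors $\frac12(x+(-1)^kD^2x)$ form an orthogonal basis of $R_k$, and $F_k$ sends each to $F_kx$. Normalizing them gives the required basis of $\mathcal E_k$. The same argument applies to $R'_k$, because $R^\perp$ is also spanned by 2-seeds with disjoint supports that $D^2$ permutes up to scalars.

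If $DR=R^\perp$, then $R$ has half the total dimension and $\rho=0$. All the singular values above equal $1/\sqrt2$, and we can rescale. If $R$ is spanned by 1-seeds, so is $R^\perp$. ∎

## 3. Blocks of Delta Trains

For $d\mid N$, a *train of spacing $d$* is a character of $\mathbb Z/N$ restricted to a residue class modulo $d$, scaled to unit length. It has $N/d$ non-zero coordinates. We ignore scalar factors of modulus one. The trains of spacing $d$ form an orthonormal basis, and $D$ maps them to the trains of spacing $N/d$ [1, Section 3]. So if $x$ is a combination of $K$ trains of spacing $\eta_1$, then
$$|\operatorname{supp}F_kx|\le2K(\eta_1+\eta_2).\tag{1}$$

**Lemma 2.** *Let $g=\gcd(\eta_1,\eta_2)$. There is a unitary matrix that commutes with $D$ and maps the trains of spacing $N/g$ to those of spacing $\eta_1$.*

*Proof.* Write $N=N_1N_2$, where $N_2$ is the product of the full prime powers in $N$ at which $\eta_2$ has a larger exponent than $\eta_1$. By the Chinese remainder theorem, $D=D^{(1)}\otimes D^{(2)}$, where each factor is a DFT with its exponent multiplied by a unit. Trains factor in the same way. The operator $I\otimes D^{(2)}$ commutes with $D$, and replaces the $N_2$-part $t$ of the spacing by $N_2/t$. This turns $N/g=\operatorname{lcm}(\eta_1,\eta_2)$ into $\eta_1$. ∎

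Trains of spacing $N/g$ fall into blocks, as in the finite Zak transform. Let $H_M^{a,b}$ be the space of functions on $a+\mathbb Z$ with $f(x+M)=e(b)f(x)$, normed by summing over one period. Its distinguished basis consists of the functions $\delta_x$ that equal 1 at $x$ and vanish off $x+M\mathbb Z$. The formula
$$Df(y)=M^{-1/2}\sum_{x\bmod M}e(-xy/M)f(x)\qquad(y\in b+\mathbb Z)$$
defines a unitary map $H_M^{a,b}\to H_M^{b,-a}$, with $D^2f(x)=f(-x)$.

Suppose that $N=g^2M$ and $a,b\in\frac1g\mathbb Z/\mathbb Z$. Send $f\in H_M^{a,b}$ to the vector with coordinates $g^{-1/2}f(j/g)$ when $j/g\in a+\mathbb Z$, and zero otherwise. This takes the $\delta_x$ to the trains of spacing $N/g$. Summing over the $g$ periods shows that it respects $D$. We obtain
$$\mathbb C^N=\bigoplus_{a,b}H_M^{a,b}.\tag{2}$$

Only two blocks can be fixed by $D$. They are $H_M=H_M^{0,0}=\mathbb C^M$ and, when $g$ is even, $H'_M=H_M^{1/2,1/2}$. The sum of the blocks in any other orbit is $(1,1)$-good, by Lemma 1 with $R=H_M^{a,b}+H_M^{-a,-b}$. Some of the fixed blocks are almost as easy.

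**Lemma 3.** *The space $H_M$ is $(2,1)$-good if $M\equiv2\bmod4$. The space $H'_M$ is $(2,1)$-good if $4\mid M$. In both cases $d_0=d_2$ and $d_1=d_3$.*

*Proof.* Let $Yf(x)=e(x/2)f(x+M/2)$. On $H_M^{a,a}$, for $a\in\{0,1/2\}$, substitution gives
$$Y^2=e(M/4)I,\qquad DY=e(a-M/4)\,YD.$$
In both of our cases $DY=-YD$. So $Y$ interchanges $\mathcal E_k$ and $\mathcal E_{k+2}$, while $D$ interchanges the two eigenspaces of $Y$. Each of the latter is spanned by 2-seeds supported on the pairs $\{x,x+M/2\}$. Apply Lemma 1 to either one. ∎

## 4. An Inequality on the Line

The remaining blocks will lead us to a problem in $L^2(\mathbb R)$. Put $\hat f(\xi)=\int f(x)e(-x\xi)\,dx$ and $\tau(x)=\tanh\pi x$. Let $A$ be multiplication by $\tau$, and define $B$ by $\widehat{Bf}=\tau\hat f$. Kato [7] showed that the commutator of $A$ and $B$ has rank one; see also [6]. The next lemma extends the kernel calculation behind that fact.

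**Lemma 4.** *Let $0<\varphi<\pi/2$ and $\kappa=\tan\varphi$, and write $\|f\|_\kappa^2=\|f\|^2+\kappa^2\|\tau f\|^2$. Then for all $f,h\in L^2(\mathbb R)$,*
$$\left|\langle\hat f,h\rangle-i\kappa\langle\widehat{\tau f},\tau h\rangle\right|\le\cos\varphi\,\|f\|_\kappa\|h\|_\kappa.$$

*Proof.* The left side is $|\langle(I-i\kappa BA)f,\check h\rangle|$, where $\check h$ is the inverse transform of $h$. Put $G=(I+\kappa^2B^2)^{-1}$. By Cauchy–Schwarz, it suffices to show that
$$\Delta=\cos^2\varphi\,(I+\kappa^2A^2)-(I+i\kappa AB)\,G\,(I-i\kappa BA)\ge0.$$
Let $G_1=G-\cos^2\varphi\,I$ and $G_2=-i\kappa BG$. Note that $G_1\ge0$, since $B^2\le I$. Using $\kappa^2B^2G=I-G$, we find
$$\Delta=AG_1A-G_1+AG_2-G_2A.$$

The Fourier multiplier of $G_1+G_2$ is
$$\frac1{1+i\kappa\tanh\pi\xi}-\cos^2\varphi=-i\cos\varphi\sin\varphi\,\tanh(\pi\xi+i\varphi).$$
The inverse transform of $\tanh(\pi\xi+i\varphi)$ is the principal value of $ie^{2\varphi t}/\sinh\pi t$. (Differentiate, shift the contour, and use the fact that $\operatorname{sech}^2\pi\xi$ has transform $2t/\sinh\pi t$.) Separating even and odd parts, $G_1$ and $G_2$ are convolutions with
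$$\cos\varphi\sin\varphi\,\frac{\sinh2\varphi t}{\sinh\pi t}\qquad\text{and}\qquad\cos\varphi\sin\varphi\,\frac{\cosh2\varphi t}{\sinh\pi t}.$$

Now put $t=x-y$. We have
$$\tau(x)\tau(y)-1=-\frac{\cosh\pi t}{\cosh\pi x\cosh\pi y},\qquad\tau(x)-\tau(y)=\frac{\sinh\pi t}{\cosh\pi x\cosh\pi y}.$$
Therefore $\Delta$ has kernel
$$\operatorname{sech}\pi x\cdot\left[\cos\varphi\sin\varphi\,\frac{\sinh(\pi-2\varphi)t}{\sinh\pi t}\right]\cdot\operatorname{sech}\pi y.$$
The bracket is the kernel of $G_1$ for the angle $\pi/2-\varphi$, which is a positive operator. Hence $\Delta\ge0$. ∎

## 5. Tapered Subspaces

We now build two families of subspaces $R$ for Lemma 1. Each comes with a large parameter $T$.

**The odd family.** Let $n\ge3$ be odd and $w\in\{2,4\}$. Let $D$ act on $\mathbb C^n$ with entries $e(-wjk/n)/\sqrt n$. Put $T=n/w$ and $u=(n-1)/2$. Take $\varepsilon=1$ if $w=4$ and $n\equiv3\bmod4$, and $\varepsilon=-1$ otherwise. Let $R$ be spanned by
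$$(1-t_s)\,\delta_{s+u/2}+\varepsilon(1+t_s)\,\delta_{s-u/2}\qquad\left(s\in\tfrac u2+\mathbb Z,\ -\tfrac u2\le s<\tfrac u2\right),$$
where $t_s=\tau(s/\sqrt T)$ for $|s|\le n/8$, and $t_s=\operatorname{sgn}s$ otherwise. Roughly speaking, $R$ consists of the vectors supported on $|j|<n/4$, with the two ends of that interval blended together. Since $n$ is odd, $\dim R=u\ge\min(d_0,d_2)+\min(d_1,d_3)$.

**The even family.** Let $4\mid M$ and $T=M$. Here we write $D$ for the operator $D\oplus(-iD)$ on $H_M\oplus H_M'$. Let $R$ be spanned by
$$\tau\!\left(\frac{M/2-j}{\sqrt M}\right)\delta_{\sigma j}\ \oplus\ \sigma\,\tau\!\left(\frac j{\sqrt M}\right)\delta_{\sigma(j+1/2)}\qquad\left(0\le j<\tfrac M2,\ \sigma=\pm1\right).$$
The two seeds with $j=0$ coincide, so $\dim R=M-1$. Lemma 3 and the multiplicities in Section 1 give $|d_0-d_2|=|d_1-d_3|=1$. So again $\dim R\ge\min(d_0,d_2)+\min(d_1,d_3)$.

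In both families the seeds have disjoint supports, and $D^2$ permutes them up to sign. It remains to bound $\|PDP\|$. We do this by localizing in time and frequency, in the spirit of Simonenko's local principle [12].

We work with bounded sequences along which $T\to\infty$, and $\approx$ means that the difference tends to zero in norm. In the odd family we fix $w$ and the class of $n$ modulo 4. Define
$$Uv(x)=e(x/T)v(x),\qquad Vv(x)=v(x+1),$$
so that $DV=UD$ and $DU=V^{-1}D$. We say that $v$ has *type* $(\alpha,\beta)$ if $Uv\approx e(\alpha)v$ and $Vv\approx e(\beta)v$. In that case $Dv$ has type $(\beta,-\alpha)$.

**Lemma 5.** *Suppose that $\|PDP\|\to\rho>0$. Along a subsequence there are unit vectors $v,v'\in R$, of some fixed types $(\alpha,\beta)$ and $(\beta,-\alpha)$, with $|\langle Dv,v'\rangle|\to\rho$.*

*Proof.* First, $U$, $V$ and $P$ commute with one another up to $o(1)$ in operator norm. Indeed, $VU=e(1/T)UV$. The matrix $P$ has at most two non-zero entries in each row and column, and shifting both indices by one changes an entry by $O(T^{-1/2})$. Finally, $P$ only links coordinates at distance $u$ in the odd family, or $1/2$ in the even family, and $e(x/T)$ changes by $O(1/T)$ over those distances.

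Consequently $S=PD^*PDP$ also commutes with $U$ and $V$ up to $o(1)$. Take a unit vector $v_0$ with $Sv_0=\|PDP\|^2v_0$. Fix $\ell$, and for each $\ell$-th root of unity $z$ put $A_z(U)=\ell^{-1}\sum_{m=0}^{\ell-1}(U/z)^m$. Then
$$\sum_zA_z(U)^*A_z(U)=I,\qquad(U-z)A_z(U)=z(U^\ell-I)/\ell.$$
So the vectors $v_{z,z'}=A_z(U)A_{z'}(V)v_0$ have squared norms summing to 1, while
$$\sum_{z,z'}\Big(\|(U-z)v_{z,z'}\|^2+\|(V-z')v_{z,z'}\|^2+\|(S-\rho^2)v_{z,z'}\|^2\Big)\le\frac8\ell+o(1).$$
One of these vectors, after normalization, makes the summand at most $8/\ell+o(1)$.

Let $\ell\to\infty$ slowly, and pass to a subsequence on which $z$ and $z'$ converge. This gives a unit vector $v$ of a fixed type with $Sv\approx\rho^2v$. Since $\rho>0$, we have $Pv\approx v$, so we may take $v\in R$. Now put $v'=PDv/\|PDv\|$. ∎

Replacing $(v,v')$ by $(v',D^2v)$ preserves the conclusion of Lemma 5. We are therefore free to *rotate* the type from $(\alpha,\beta)$ to $(\beta,-\alpha)$.

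Next we pass to the line. Let $v$ have type $(\alpha,\beta)$, with real representatives $\alpha,\beta$ fixed. For $\gamma\in\alpha+\mathbb Z$, set
$$v_\gamma(r)=e(-\beta r)\,v(\gamma T+r)$$
when $-T/2\le r<T/2$ and $\gamma T+r$ is an index, and extend by zero. The definition of type gives
$$\|r\,v_\gamma\|=o(T),\qquad\|v_\gamma(\cdot+1)-v_\gamma\|=o(1).\tag{3}$$
Let $Jv_\gamma$ be the step function equal to $T^{1/4}v_\gamma(r)$ on the interval of length $T^{-1/2}$ centered at $r/\sqrt T$. The map $J$ is an isometry into $L^2(\mathbb R)$. We call $Jv_\gamma$ the *profile* of $v$ at $\gamma$. By (3), translating a profile by at most one step changes it by $o(1)$.

**Lemma 6.** *Let $v$ and $v'$ have types $(\alpha,\beta)$ and $(\beta,-\alpha)$. In the odd family, let $\Phi_m$ be the profile of $v$ at $\alpha+m$, and $\Psi_l$ that of $v'$ at $\beta+l$. Then*
$$|\langle Dv,v'\rangle|\approx w^{-1/2}\left|\sum_{m,l=0}^{w-1}e(nml/w)\langle\hat\Phi_m,\Psi_l\rangle\right|.\tag{4}$$
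*In the even family, let $\Phi,\Gamma$ be the profiles of the two components of $v$ at $\alpha$, and $\Phi',\Gamma'$ those of $v'$ at $\beta$. Then*
$$|\langle Dv,v'\rangle|\approx\left|\langle\hat\Phi,\Phi'\rangle-i\langle\hat\Gamma,\Gamma'\rangle\right|.\tag{5}$$

*Proof.* Suppose that $f$ satisfies (3). Put $h(s)=T^{-1/2}\sum_re(-rs/T)f(r)$, for $s$ in a translate of $\mathbb Z$ with $-T/2\le s<T/2$. We claim that $Jh\approx\widehat{Jf}$.

Let $p(\xi)=\sum_rf(r)e(-r\xi)$. On any interval of length one,
$$\|p\|=\|f\|,\qquad\|p'\|=o(T),\qquad\|(e(\xi)-1)p\|=o(1).$$
After the same unitary dilation, $\widehat{Jf}$ becomes $p(\xi)\sin(\pi\xi)/\pi\xi$, and $Jh$ becomes the step function that samples $p$ at the points $s/T$. The third estimate says that $p$ is concentrated near the integers. Together with the second, it shows that both functions are within $o(1)$ of $p$ on $[-1/2,1/2]$, and that the step function is negligible outside. Since $\|\widehat{Jf}\|=\|f\|$, the other function is negligible outside as well. This proves the claim.

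In the odd family, write $j=(\alpha+m)T+r$ and $k=(\beta+l)T+s$. Subtracting the integer $mk+lj$ gives
$$jk/T\equiv rs/T+\alpha s+\beta r+T(\alpha\beta-ml)\pmod1.$$
By the claim, the profile of $Dv$ at $\beta+l$ is $\approx e(-T\alpha\beta)\,w^{-1/2}\sum_me(nml/w)\hat\Phi_m$. This gives (4). The same calculation with $m=l=0$ gives (5). ∎

**Theorem 1.** *The upper limit of $\|PDP\|$ as $T\to\infty$ is at most $1/\sqrt2$ in the odd family with $w=2$, at most $\cos(\pi/8)$ in the odd family with $w=4$, and at most $4/5$ in the even family.*

*Proof.* Take $v$ and $v'$ from Lemma 5. We bound (4) and (5), suppressing $o(1)$ terms in the inequalities.

*The odd family.* Choose $\alpha,\beta\in[-w/4,1-w/4)$. Since $v\in R$, it is negligible near any point strictly between $n/4$ and $3n/4$. Hence
$$\Phi_m\approx0\quad\text{if }\alpha+m>w/4.$$
If $\alpha=-w/4$, the profiles $\Phi_0$ and $\Phi_{w/2}$ sit at the two tapered ends. There we have
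$$(1-t_s)\,v(s-u/2)=\varepsilon(1+t_s)\,v(s+u/2),\qquad s\mp u/2=\mp n/4+(s\pm1/4).$$
It follows that, for some $f\in L^2(\mathbb R)$,
$$\Phi_0\approx(1+\tau)f,\qquad\Phi_{w/2}\approx\varepsilon\,e(\beta/2)(1-\tau)f.\tag{6}$$
The same statements hold for $v'$, with $(\beta,-\alpha)$ in place of $(\alpha,\beta)$ and a function $h$ in place of $f$. After a rotation, either $\beta>-w/4$ or $\alpha=\beta=-w/4$. This leaves four cases. When $w=4$ we write $\iota=i^n=-\varepsilon i$.

(a) *$w=2$ and $\beta>-1/2$.* Here $\Psi_1\approx0$, so (4) is at most $\|\Phi_0+\Phi_1\|/\sqrt2$. Either $\Phi_1\approx0$, or (6) applies and $\varepsilon\cos\pi\beta<0$. In both cases $\operatorname{Re}\langle\Phi_1,\Phi_0\rangle\le0$, so (4) is at most $1/\sqrt2$.

(b) *$w=2$ and $\alpha=\beta=-1/2$.* Now
$$(\Phi_0,\Phi_1)\approx\big(1+\tau,\ i(1-\tau)\big)f,\qquad(\Psi_0,\Psi_1)\approx\big(1+\tau,\ -i(1-\tau)\big)h.$$
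Substituting, (4) becomes $2|\langle\hat f,h\rangle-i\langle\widehat{\tau f},\tau h\rangle|$. Since $2\|f\|_1^2\approx2\|h\|_1^2\approx1$ in the notation of Lemma 4, that lemma with $\kappa=1$ gives the bound $1/\sqrt2$.

(c) *$w=4$ and $\beta>-1$.* Here $\Psi_2\approx\Psi_3\approx\Phi_3\approx0$. The square of (4) is at most
$$\tfrac14\left(\|\Phi_0+\Phi_1+\Phi_2\|^2+\|\Phi_0+\iota\Phi_1-\Phi_2\|^2\right)\le\tfrac12+\tfrac1{\sqrt2}\|\Phi_1\|\,\|\Phi_0+\iota\Phi_2\|.$$
Either $\Phi_2\approx0$, or (6) applies and $\operatorname{Re}(\iota\varepsilon e(\beta/2))=\sin\pi\beta<0$. In both cases $\|\Phi_0+\iota\Phi_2\|^2\le1-\|\Phi_1\|^2$. So the square of (4) is at most $\frac12+\frac{\sqrt2}4=\cos^2(\pi/8)$.

(d) *$w=4$ and $\alpha=\beta=-1$.* We have $\Phi_3\approx\Psi_3\approx0$. Put $\Phi_\pm=(\Phi_0\pm\Phi_2)/\sqrt2$, and define $\Psi_\pm$ likewise. Then (4) is $|\Lambda|$, where
$$\Lambda=\langle\hat\Phi_+,\Psi_+\rangle+\tfrac1{\sqrt2}\left(\langle\hat\Phi_1,\Psi_-\rangle+\langle\hat\Phi_-,\Psi_1\rangle\right)+\tfrac\iota2\langle\hat\Phi_1,\Psi_1\rangle.$$
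Multiplying $v'$ by a phase, we may assume that $\Lambda\ge0$. Let $\lambda=\cos(\pi/8)$ and $\kappa=\tan(\pi/8)$, so that $\lambda^2-\frac14=\frac1{4\kappa}$ and $\kappa^2+2\kappa=1$. Maximizing over $z,z'\in\mathbb C$ shows that
$$2\operatorname{Re}\left[\frac{z\bar y'+y\bar z'}{\sqrt2}+\frac\iota2z\bar z'\right]-\lambda(|z|^2+|z'|^2)\le2\kappa\lambda(|y|^2+|y'|^2)-2\kappa\operatorname{Re}(\iota y\bar y').$$
Apply this pointwise to $(z,z',y,y')=(\hat\Phi_1,\Psi_1,\hat\Phi_-,\Psi_-)$ and integrate. With $\Omega=\langle\hat\Phi_+,\Psi_+\rangle-\iota\kappa\langle\hat\Phi_-,\Psi_-\rangle$, we get
$$2\Lambda\le2|\Omega|+2\kappa\lambda\left(\|\Phi_-\|^2+\|\Psi_-\|^2\right)+\lambda\left(\|\Phi_1\|^2+\|\Psi_1\|^2\right).$$
By (6), $(\Phi_+,\Phi_-)$ is $\approx\sqrt2(f,\tau f)$ if $\iota=i$, and $\approx\sqrt2(\tau f,f)$ if $\iota=-i$. The same holds for $(\Psi_+,\Psi_-)$ and $h$. We use Lemma 4 with $\varphi=\pi/8$ in the first case and $\varphi=3\pi/8$ in the second. Both give
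$$|\Omega|\le\lambda\left(\|\Phi_+\|^2+\kappa^2\|\Phi_-\|^2\right)^{1/2}\left(\|\Psi_+\|^2+\kappa^2\|\Psi_-\|^2\right)^{1/2}.$$
Since $\kappa^2+2\kappa=1$, we conclude that $2\Lambda\le\lambda(\|v\|^2+\|v'\|^2)=2\lambda$.

*The even family.* Choose $\alpha,\beta\in(-1/2,1/2]$. Reading off the ratio of the two entries in each seed gives
$$\begin{aligned}
\Gamma&\approx\sigma\,e(-\sigma\beta/2)\,\Phi&&\text{if }0<|\alpha|<1/2,&&\text{where }\sigma=\operatorname{sgn}\alpha;\\
\Gamma&\approx\tau\,e(-\sigma\beta/2)\,\Phi&&\text{if }\alpha=0,&&\text{where }\sigma(x)=\operatorname{sgn}x;\\
\Phi&\approx|\tau|\,e(-\sigma\beta/2)\,\Gamma&&\text{if }\alpha=1/2,&&\text{where }\sigma(x)=\operatorname{sgn}x.
\end{aligned}$$
The last line uses the antiperiodicity of $H_M'$. Again the same statements hold for $v'$, with $(\beta,-\alpha)$ in place of $(\alpha,\beta)$. After rotating, either $0<\beta<1/2$, or $(\alpha,\beta)$ is one of $(0,0)$, $(\frac12,\frac12)$, $(0,\frac12)$.

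(e) *$0<\beta<1/2$.* Then $\Gamma'\approx e(\alpha/2)\Phi'$, so (5) is at most $\|\Phi-ie(-\alpha/2)\Gamma\|/\sqrt2$. In the three situations above, the cross term $\operatorname{Re}\langle-ie(-\alpha/2)\Gamma,\Phi\rangle$ is respectively
$$-\sin\pi(|\alpha|+\beta)\,\|\Phi\|^2,\qquad-\sin\pi\beta\int|\tau||\Phi|^2,\qquad-\cos\pi\beta\int|\tau||\Gamma|^2.$$
None of these is positive, so (5) is at most $1/\sqrt2$.

(f) *$(\alpha,\beta)=(0,0)$ or $(\frac12,\frac12)$.* In the first case $\Gamma\approx\tau\Phi$ and $\Gamma'\approx\tau\Phi'$. In the second, $\Phi\approx-i\tau\Gamma$ and $\Phi'\approx i\tau\Gamma'$. Either way, (5) is the left side of Lemma 4 with $\kappa=1$, taking $(f,h)=(\Phi,\Phi')$ or $(\Gamma,\Gamma')$. So it is at most $1/\sqrt2$.

(g) *$(\alpha,\beta)=(0,\frac12)$.* Here $\Gamma\approx-i|\tau|\Phi$ and $\Phi'\approx|\tau|\Gamma'$, so (5) becomes
$$\left|\langle(|B|-|A|)\Phi,\check\Gamma'\rangle\right|.$$
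Write $\|\Phi\|=\cos\theta$ and $\|\Gamma'\|=\cos\theta'$, with $\theta,\theta'\in[0,\pi/2]$. Since $|A|$ and $|B|$ lie between $0$ and $I$, this expression is at most $\cos\theta\cos\theta'\le\cos^2\frac{\theta+\theta'}2$. Estimating its two terms separately shows that it is also at most $\sin(\theta+\theta')$. The first bound is at most $4/5$ when $\tan\frac{\theta+\theta'}2\ge\frac12$, and the second is at most $4/5$ otherwise. ∎

Theorem 1 and Lemma 1 cover all but finitely many members of each family. Each exception is $(1,c)$-good for some $c>0$, so we obtain the following.

**Corollary 1.** *There is an absolute constant $c_0>0$ such that every space in the two families is $(2,c_0)$-good. For $w=4$, we may replace $c_0$ by $\sin(\pi/16)-o(1)$ as $n\to\infty$.*

## 6. A Well-Conditioned Basis

We can now handle every fixed block.

**Lemma 7.** *For every $M$, both $H_M$ and $H'_M$ are $(32,c_0)$-good. If $M$ is odd, they are $(2,c_0)$-good, and $c_0$ may be replaced by $\sin(\pi/16)-o(1)$ as $M\to\infty$.*

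*Proof.* First suppose that $M=qn$, with $n$ odd and $q\in\{1,2\}$. By (2) with $g=2$, both spaces are blocks of $\mathbb C^{4M}$. The Chinese remainder theorem gives $\mathbb C^{4M}=\mathbb C^{4q}\otimes\mathbb C^n$ and $D=D^{(1)}\otimes D^{(2)}$. After the relabeling $j\mapsto4j$, the factor $D^{(2)}$ has entries $e(-wjk/n)/\sqrt n$ with $w=4/q$.

Each of our two blocks is defined by a parity condition on $j$ and the condition $v_{j+2M}=\pm v_j$. These involve only the first factor. So the block is $X\otimes\mathbb C^n$, with a product basis, where $X$ is $D^{(1)}$-invariant and has dimension $q$. Diagonalizing $D^{(1)}$ on $X$ splits the block into $q$ orthogonal copies of $\mathbb C^n$. On each copy, $D$ is $D^{(2)}$ times a power of $i$. By Corollary 1 (or trivially, if $n=1$), the block is $(2q,c_0)$-good. For $q=1$ we have $w=4$, which gives the sharper constant.

From now on let $4\mid M$. Lemma 3 takes care of $H'_M$. If $64\nmid M$, write $M=g^2m$ with $g\in\{2,4\}$ and $4\nmid m$, and decompose $H_M$ by (2). Every orbit of blocks is $(4,c_0)$-good, and each basis vector of a block has $g\le4$ non-zero coordinates. So $H_M$ is $(16,c_0)$-good.

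Finally, let $M=16m$ with $4\mid m$, and use (2) with $g=4$. The block $H'_m$ and the non-fixed orbits are $(2,1)$-good, so only $H_m$ causes trouble. We treat it together with the sum $O$ of the four blocks in the orbit of $H_m^{1/4,0}$. It suffices to show that $H_m\oplus O$ is $(8,c_0)$-good.

Define a unitary map $Z:H'_m\to H_m^{1/4,0}$ by
$$Zf(x)=e(-x/2m)\,f(x+1/4).$$
Up to scalars, $Z$ sends $\delta_y$ to a basis vector of $H_m^{1/4,0}$, and sends $D\delta_y$ to the transform of a basis vector of $H_m^{0,1/4}$. Now $F_l\delta_y$ is a combination of $\delta_{\pm y}$ and $D\delta_{\pm y}$, and $F_kD=i^{-k}F_k$. Therefore $F_kZF_l\delta_y=F_kx$ for some 4-seed $x\in O$.

Since $D$ cycles the four blocks of $O$, the operator $2F_k$ maps $H_m^{1/4,0}$ isometrically onto $\mathcal E_k(O)$. Thus $(f,f')\mapsto f+2F_kZf'$ is a unitary map
$$\mathcal E_k(H_m)\oplus H'_m\longrightarrow\mathcal E_k(H_m\oplus O).$$
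The left side is the orthogonal sum of $\mathcal E_k(H_m)\oplus\mathcal E_{k-1}(H'_m)$ and the other three eigenspaces of $H'_m$. The first summand is the $k$-th eigenspace of the even family, so Corollary 1 supplies its basis. Lemma 3 supplies the other three. All of these bases come from 2-seeds, so their images come from 8-seeds. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for every $N$, the DFT has a basis of eigenvectors with condition number at most $C$, in which each vector has at most $64(\eta_1+\eta_2)$ non-zero coordinates. Moreover:*

1. *If $4\nmid N$, then 64 can be replaced by 4.*
2. *If $N\equiv2\bmod4$, the basis in part 1 can be taken orthonormal.*
3. *If $N$ is odd, the basis in part 1 can be taken to have condition number at most $1/\sin(\pi/16)+o(1)$ as $N/\gcd(\eta_1,\eta_2)^2\to\infty$.*

*Proof.* Take $g=\gcd(\eta_1,\eta_2)$ and $M=N/g^2$ in (2). By Lemma 7, $\mathbb C^N$ is $(32,c_0)$-good with respect to the trains of spacing $N/g$. By Lemma 2, the same is true for the trains of spacing $\eta_1$. Now apply (1), and put $C=1/c_0$.

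If $4\nmid N$, then $g$ is odd, and the only fixed block is $H_M$. When $N$ is even, $M\equiv2\bmod4$, and this block is $(2,1)$-good by Lemma 3. When $N$ is odd, so is $M$, and we use the second statement of Lemma 7. ∎

Comparing with the lower bound $(\eta_1+\eta_2)/2$ from [1, Corollary 1] gives the claim in the abstract.

**Corollary 2.** *The support of each vector in the basis of Theorem 2 is at most 128 times as large as that of any eigenvector of $D$. If $4\nmid N$, it is at most 8 times as large.*

How small can $C$ be? Our argument uses compactness, so it does not give a numerical value valid for all $N$. We also do not know whether a uniformly well-conditioned basis can always be selected from Bradley's original vectors, which would mean using only 1-seeds.

## 7. A Short Note on Changing Basis

Let $\mathcal B$ be the matrix whose columns are the basis of Theorem 2, and suppose that its seeds have been stored. They have $O(N)$ coefficients in all. Passing between trains and ordinary coordinates takes $O(N\log N)$ operations by FFTs [1, Section 6], as does applying any $F_k$. So we can multiply by $\mathcal B$ or $\mathcal B^*$ in time $O(N\log N)$.

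To expand a vector $v$ in the basis, we must solve $\mathcal Bx=v$. Richardson's iteration [4] starts from $x=0$ and repeats
$$x\leftarrow x+\mathcal B^*(v-\mathcal Bx).$$
The singular values of $\mathcal B$ lie in $[c_0,1]$, so each step multiplies the norm of the error by at most $1-c_0^2$. Hence, in every dimension, we can find the coordinates of $v$ to relative error $2^{-t}$ in $O(tN\log N)$ arithmetic operations.
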